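\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\opt}{\mathring{q}}
\newcommand{\hatl}{\widehat{\ell}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Best-of-Both-Worlds Bound\\ for Episodic MDPs with Known Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Jin and Luo on episodic Markov Decision Processes with known transition and bandit feedback.
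It gives Follow-the-Regularized-Leader with a hybrid regularizer a self-bounding regret bound, which implies $\order(\sqrt T)$ regret for adversarial losses and $\order(\log T)$ regret for stochastic losses.
We give a short, self-contained proof for the same algorithm.
One linear identity, which expresses an occupancy measure through its deviations from a fixed deterministic policy, controls both the penalty and the stability term.
The proof needs no Hessian, no bound on the ratio of successive iterates, and no value function of the learner's policy.
It also improves one coefficient of the theorem, and it remains valid if the hybrid term and the log-barrier are removed from the algorithm.
\end{abstract}

\section{Introduction}

We consider a learner who plays $T$ episodes of a Markov Decision Process (MDP).
She knows the transition function, but sees the losses only along her own trajectories.
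Her total loss is compared with that of the best fixed policy.

For adversarial losses, \citet{zimin} obtained regret of order $\sqrt T$, up to logarithmic factors, by optimizing over occupancy measures.
\citet{jinluo} then showed that one algorithm can keep this guarantee and also have $\order(\log T)$ regret on stochastic losses.
Their main theorem is an adaptive bound for Follow-the-Regularized-Leader (FTRL).
Its proof takes some twenty lemmas and includes a layer-by-layer inversion of a non-diagonal Hessian.

\citet{jhl} found a much simpler route for a variant of the algorithm, and it is the simplest earlier route that we know.
It still combines three mechanisms.
The loss estimator is replaced by its advantage function under the learner's current policy.
A log-barrier keeps the update stable when this advantage is very negative.
A separate comparison with a fixed deterministic policy bounds the penalty term.
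This leads us to ask: \emph{is the comparison with a fixed policy enough by itself?}

We show that it is.
The result is a proof of the theorem of Jin and Luo, for their algorithm and their parameters, in which the MDP enters through a single linear identity.
All details are in the appendix, and no external result is needed.

\paragraph{Techniques.}
Fix a deterministic policy $\pi$, and call a pair $(s,a)$ with $a\ne\pi(s)$ a \emph{deviation}.
An occupancy measure is an affine function of its values on the deviations, with small coefficients that depend only on $\pi$ and the transition.
For the penalty term, this fact and one use of Cauchy--Schwarz suffice.

For the stability term, the same fact lets us move the estimated loss of any pair onto the deviations.
Our main idea is to do so only for \emph{heavy} pairs, whose probability exceeds the amount that the deviations can add to it or remove from it.
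The moved losses are then small, simply by the definition of heavy.
The other pairs have little total probability, so their losses can stay where they are.
Only the Tsallis part of the regularizer supplies curvature in this argument.

\paragraph{Related work.}
The self-bounding analysis of FTRL comes from multi-armed bandits~\citep{weiluo,zs}, and loss shifting for MDPs is due to \citet{jhl}.
\citet{ito} avoid the shift by changing the estimator, and keep a log-barrier next to the Tsallis entropy.
\citet{chen} treat heavy-tailed losses by combining the advantage shift with a truncated estimator and a bonus.
These two papers analyze algorithms different from the one studied here.

Several of our ingredients are known.
Our identity is the performance difference lemma~\citep{kakade} in vector form.
The $\ell_1$ bound that it implies is a state-action version of the mass propagation lemma of \citet{chen}, and estimates of this kind already underlie the penalty bound of \citet{jinluo}.
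Our regret decomposition and our scalar inequality for the Tsallis entropy are standard; see \citet{zs} and the conjugate-free treatment of \citet{lee}.
\citet{dann}, working on policy optimization, shift losses only when the result is not too negative, and the reduced-variance estimator of \citet{zs} uses a probability threshold of order $1/t$, as we do.
What we believe to be new is the rule for selecting heavy pairs, which lets one fixed policy handle both terms of the regret.

\section{Preliminaries}

The finite state space $S$ is divided into layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, and $A$ is a finite action set.
The known transition function $P(s'|s,a)$ moves from each layer to the next.
Let $X=(S\setminus\{s_L\})\times A$ be the set of state-action pairs, which we often denote by $i$ or $j$.
In episode $t$ the environment picks $\ell_t\in[0,1]^X$, possibly at random and depending on earlier episodes.
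The learner runs a policy $\pi_t$ from $s_0$, visits $L$ pairs, and observes $\ell_t$ on those pairs only.

\paragraph{Occupancy measures.}
The occupancy measure $q$ of a policy lists the probability $q(j)$ of visiting each pair $j$.
Write $q(s)=\sum_a q(s,a)$.
These measures form the polytope $\Omega$ of vectors $q\ge0$ with
\begin{equation}\label{eq:flow}
q(s_0)=1,\qquad q(s')=\sum_{(s,a)\in X}q(s,a)P(s'|s,a)\quad\text{for } s'\notin\{s_0,s_L\}.
\end{equation}
Each $q\in\Omega$ has $\|q\|_1=L$ and is realized by choosing $a$ at $s$ with probability $q(s,a)/q(s)$.
We assume that unreachable states have been deleted, so that $\Omega$ contains a strictly positive vector.
(The log-barrier below would otherwise be infinite on all of $\Omega$.)
With $q_t$ the occupancy measure of $\pi_t$, the regret is
\[
\Reg_T=\max_{q\in\Omega}\E\Big[\sum_{t=1}^T\inner{q_t-q,\ell_t}\Big],
\]
and $\opt$ denotes a maximizer.

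\paragraph{More notation.}
For a mapping $\pi:S\to A$, let $X_\pi=\{(s,a)\in X:a\neq\pi(s)\}$ be its set of deviations.
We put $D=\sqrt{L|S||A|}$ and $\iota=1+\log T$, so that $\sum_{t\le T}1/t\le\iota$.
We write $\E_t$ for expectation given $\ell_t$ and all earlier episodes.

\subsection{Conditions on loss functions}

The main theorem makes no assumption on the losses.
Logarithmic regret follows from it under the condition used in~\citep{jinluo}: there are a mapping $\pi^\star:S\to A$, gaps $\Delta(i)>0$ for $i\in X_{\pi^\star}$, and $C\ge0$ such that
\begin{equation}\label{eq:gap}
\E\Big[\sum_{t=1}^T\inner{q_t-\opt,\ell_t}\Big]\ge\E\Big[\sum_{t=1}^T\sum_{i\in X_{\pi^\star}}q_t(i)\Delta(i)\Big]-C
\end{equation}
for every sequence $q_1,\dots,q_T$.
Independent and identically distributed losses with a unique optimal action in each state satisfy it with $C=0$.
If such losses are corrupted, $C$ measures the total corruption.

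\section{Algorithm and Main Results}

Algorithm~\ref{alg} is that of \citet{jinluo}, with their learning rate $1/\sqrt t$.
It uses the two convex regularizers
\[
\phi_H(q)=-\sum_{(s,a)\in X}\Big(\sqrt{q(s,a)}+\alpha\sqrt{q(s)-q(s,a)}\Big),\qquad
\phi_L(q)=\beta\sum_{j\in X}\log\frac1{q(j)},
\]
where $\phi_L\equiv0$ if $\beta=0$.
Their theorem takes $\alpha=1/\sqrt{|A|}$ and $\beta=64L$.

\begin{algorithm}[ht]
\caption{FTRL with the hybrid regularizer~\citep{jinluo}}\label{alg}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE let $q_t=\argmin_{q\in\Omega}F_t(q)$, where $F_t(q)=\sum_{\tau<t}\inner{q,\hatl_\tau}+\sqrt t\,\phi_H(q)+\phi_L(q)$
\STATE run the policy $\pi_t(a|s)=q_t(s,a)/q_t(s)$
\STATE set $\hatl_t(j)=\ell_t(j)/q_t(j)$ for each visited pair $j$, and $\hatl_t(j)=0$ for all other pairs
\ENDFOR
\end{algorithmic}
\end{algorithm}

The iterates are strictly positive.\footnote{This is clear if $\beta>0$. If $\beta=0$ and $q_t(j)=0$, move a small fraction $\theta$ of the way toward a positive point of $\Omega$. The term $-\sqrt{t\,q(j)}$ falls by order $\sqrt\theta$, while the other terms are convex and finite and so rise by at most $\order(\theta)$. This contradicts minimality.}
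Hence $\E_t[\hatl_t]=\ell_t$ and $\E_t[\hatl_t(j)^2]\le1/q_t(j)$.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $0\le\alpha\le1/\sqrt{|A|}$ and $\beta\ge0$, and put $V=(\beta+19L)|S||A|\iota$.
For every mapping $\pi:S\to A$, Algorithm~\ref{alg} satisfies
\[
\Reg_T\le V+\sum_{t=1}^T\min\left\{\E\left[16L^2\sum_{i\in X_\pi}\sqrt{\frac{q_t(i)}t}+15D\sqrt{\sum_{i\in X_\pi}\frac{q_t(i)+\opt(i)}t}\,\right],\ \frac{7D}{\sqrt t}\right\}.
\]
\end{theorem}

For $\alpha=1/\sqrt{|A|}$ and $\beta=64L$ this gives Theorem~1 of~\citep{jinluo}, with $L^2$ in place of the larger coefficient $L^{5/2}+L\sqrt{|A|}$.
The term $V=\order(L|S||A|\iota)$ is part of their bound too: it is hidden by the $\widetilde\order$ notation in their Theorem~1 and written out in their appendix.
For $\alpha=\beta=0$, Algorithm~\ref{alg} uses the Tsallis entropy alone, with the plain importance-weighted estimator.
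We have not seen that case covered before.

The second entry of the minimum and $\sum_{t\le T}1/\sqrt t\le2\sqrt T$ give the worst-case guarantee.

\begin{corollary}\label{cor:adv}
In the setting of Theorem~\ref{thm:main}, $\Reg_T\le14\sqrt{L|S||A|T}+V$.
\end{corollary}

The first entry gives the gap-dependent guarantee, proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:sto}
If Condition~\eqref{eq:gap} also holds, then $\Reg_T=\order(U+\sqrt{UC}+V)$, where
\[
U=\frac{L|S||A|\iota}{\Delta_{\min}}+L^4\sum_{i\in X_{\pi^\star}}\frac{\iota}{\Delta(i)},\qquad
\Delta_{\min}=\min_{i\in X_{\pi^\star}}\Delta(i).
\]
\end{corollary}

For $\alpha=0$, \citet{jhl} have the same $U$ without the factor $|A|$ in the first term.
Our argument gives this as well (Appendix~\ref{app:zero}).

\section{Analysis Sketch}

The proof has four steps, each of which is one lemma in the appendix.

\paragraph{First step.}
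For all $q,q'\in\Omega$ we have
$q-q'=\sum_{i\in X_\pi}(q(i)-q'(i))\,v_i$,
where $v_i$ records the effect of making the deviation $i$ once and following $\pi$ afterwards (Lemma~\ref{lem:identity}).
We use only that $\|v_i\|_\infty\le1$ and $\|v_i\|_1\le2L$.

\paragraph{Second step.}
We split the regret into penalty and stability terms in the usual way (Lemma~\ref{lem:ftrl}).
In the stability term we keep only the Bregman divergence of the Tsallis entropy, which is a sum of explicit squares.
The rest of the regularizer is dropped by convexity.

\paragraph{Third step.}
Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, the difference $\phi_H(\opt)-\phi_H(q_t)$ is at most $2\sqrt{|S||A|\,\|q_t-\opt\|_1}$.
The first step bounds this norm (Lemma~\ref{lem:penalty}).

\paragraph{Fourth step.}
By the first step, a unit of loss on a pair $j$ is equivalent to a loss of $v_i(j)$ on each deviation $i$.
The estimate at $j$ can be as large as $1/q_t(j)$.
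Moving it is harmless if $|v_i(j)|/q_t(j)\le1/q_t(i)$, because the estimate at $i$ could already be that large.
We therefore move it only when $q_t(j)$ exceeds $m(j)=\sum_{i\in X_\pi} q_t(i)|v_i(j)|$ by a small margin.
The remaining pairs are cheap, since $\sum_j m(j)\le2L\sum_{i\in X_\pi} q_t(i)$ (Lemma~\ref{lem:stability}).

\section{Conclusion}

The theorem of Jin and Luo follows from the standard analysis of the Tsallis entropy and one identity about a fixed policy.
The hybrid term and the log-barrier are not needed for it.
Our identity depends on the transition function, and we leave open whether the argument also shortens the analysis for unknown transitions.

\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sto}}

Fix $\pi$, and let $\alpha$ and $\beta$ be as in Theorem~\ref{thm:main}.
Put $\delta_t=\sqrt t-\sqrt{t-1}\le1/\sqrt t$ and
\[
d_t(q)=\sqrt t\sum_{j\in X}\frac{\big(\sqrt{q(j)}-\sqrt{q_t(j)}\big)^2}{2\sqrt{q_t(j)}},\qquad
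\Stab_t=\max_{q\in\Omega}\big\{\inner{q_t-q,\hatl_t}-d_t(q)\big\}.
\]
The theorem follows from three lemmas, proved in Appendices~\ref{app:ftrl}, \ref{app:penalty} and~\ref{app:stability}.

\begin{lemma}[Regret decomposition]\label{lem:ftrl}
\[
\Reg_T\le(\beta+3L)|S||A|\iota+\sum_{t=1}^T\E\big[\delta_t\big(\phi_H(\opt)-\phi_H(q_t)\big)+\Stab_t\big].
\]
\end{lemma}

\begin{lemma}[Penalty]\label{lem:penalty}
For every $t$,
\[
\phi_H(\opt)-\phi_H(q_t)\le3D\min\Bigg\{\sqrt{\sum_{i\in X_\pi}\big(q_t(i)+\opt(i)\big)},\ 1\Bigg\}.
\]
\end{lemma}

\begin{lemma}[Stability]\label{lem:stability}
For every $t$,
\[
\E_t[\Stab_t]\le\frac1{\sqrt t}\min\Bigg\{16L^2\sum_{i\in X_\pi}\sqrt{q_t(i)}+12D\sqrt{\sum_{i\in X_\pi}q_t(i)},\ 4D\Bigg\}+\frac{16L|S||A|}t.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert Lemmas~\ref{lem:penalty} and~\ref{lem:stability} into Lemma~\ref{lem:ftrl}.
In each episode, the first entries of the two minima give the first entry in the theorem, and the second entries give $7D/\sqrt t$.
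The remaining terms add up to at most $V$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sto}}\label{app:cor}

This is the usual self-bounding argument~\citep{zs,jinluo}.
We may assume $\Reg_T\ge0$.
Applying Condition~\eqref{eq:gap} to the learner's sequence and to the constant sequence $\opt$ gives
\[
G:=\E\Big[\sum_{t=1}^T\sum_{i\in X_{\pi^\star}}\big(q_t(i)+\opt(i)\big)\Delta(i)\Big]\le\Reg_T+2C.
\]
By Theorem~\ref{thm:main} with $\pi=\pi^\star$ and Cauchy--Schwarz,
\[
\Reg_T\le V+16L^2\sqrt{G\sum_{i\in X_{\pi^\star}}\frac\iota{\Delta(i)}}+15D\sqrt{\frac{G\iota}{\Delta_{\min}}}\le V+22\sqrt{UG}.
\]
Finally, $22\sqrt{UG}\le\frac12\Reg_T+242U+22\sqrt{2UC}$, and we rearrange. \qed

\subsection{Deviations from a fixed policy}

\begin{lemma}\label{lem:identity}
There are vectors $v_i\in[-1,1]^X$, $i\in X_\pi$, with $\|v_i\|_1\le2L$, such that
\[
q-q'=\sum_{i\in X_\pi}\big(q(i)-q'(i)\big)v_i\qquad\text{for all }q,q'\in\Omega.
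\]
\end{lemma}

\begin{proof}
Let $p_{s,a}(j)$ be the probability of visiting $j$ if we start at $s$, play $a$, and then follow $\pi$.
Write $p_s=p_{s,\pi(s)}$.
These vectors lie in $[0,1]^X$ and have $\ell_1$ norm at most $L$, so $v_{s,a}=p_{s,a}-p_s$ obeys the stated bounds.
With $e_{s,a}$ the unit vector at $(s,a)$, we have $p_{s,a}=e_{s,a}+\sum_{s'\ne s_L}P(s'|s,a)p_{s'}$.
Multiply by $q(s,a)$, sum over $X$, and use Eq.~\eqref{eq:flow}:
\[
\sum_{(s,a)\in X}q(s,a)p_{s,a}=q+\sum_{s\ne s_L}q(s)p_s-p_{s_0}.
\]
Thus $q=p_{s_0}+\sum_{(s,a)\in X}q(s,a)v_{s,a}$, and the terms with $a=\pi(s)$ vanish.
Subtract the same formula for $q'$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ftrl}}\label{app:ftrl}

Expanding the squares shows that $d_t(q)$ is $-\sqrt t\sum_j\sqrt{q(j)}$ plus an affine function, so $F_t-d_t$ is convex.
Both $d_t$ and its gradient vanish at $q_t$.
Hence $F_t-d_t$ has the same directional derivatives as $F_t$ at $q_t$, and it too is minimized over $\Omega$ there.
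That is,
\begin{equation}\label{eq:growth}
F_t(q)\ge F_t(q_t)+d_t(q)\qquad\text{for all }q\in\Omega.
\end{equation}

Let $u=(1-\frac1T)\opt+\frac1Tq_1$, which is not random.
Set $q_{T+1}=u$ by convention, and let $\Phi_t=F_t(u)-F_t(q_t)$.
Since $F_{t+1}=F_t+\inner{\cdot,\hatl_t}+\delta_{t+1}\phi_H$, Eq.~\eqref{eq:growth} gives, for $t\le T$,
\begin{align*}
\Phi_{t+1}&\le\Phi_t-d_t(q_{t+1})+\inner{u-q_{t+1},\hatl_t}+\delta_{t+1}\big(\phi_H(u)-\phi_H(q_{t+1})\big)\\
&\le\Phi_t+\Stab_t-\inner{q_t-u,\hatl_t}+\delta_{t+1}\big(\phi_H(u)-\phi_H(q_{t+1})\big).
\end{align*}
Sum over $t$.
As $\Phi_{T+1}=0$ and $F_1=\delta_1\phi_H+\phi_L$, we obtain
\[
\sum_{t=1}^T\inner{q_t-u,\hatl_t}\le\phi_L(u)-\phi_L(q_1)+\sum_{t=1}^T\Big(\delta_t\big(\phi_H(u)-\phi_H(q_t)\big)+\Stab_t\Big).
\]
After taking expectations, we may replace $\hatl_t$ by $\ell_t$ on the left.
It remains to pass from $u$ to $\opt$, using
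\[
\phi_L(u)-\phi_L(q_1)\le\beta|S||A|\log T,\qquad
\inner{u-\opt,\ell_t}\le\frac LT,\qquad
\phi_H(u)-\phi_H(\opt)\le\frac{2|S||A|}T.
\]
The first bound holds because $u\ge q_1/T$, and the second because $\|q_1\|_1=L$.
The third follows from convexity and $-2|S||A|\le\phi_H\le0$.
Since $\sum_t\delta_t=\sqrt T\le T$, the three contribute at most $(\beta+3L)|S||A|\iota$ in total. \qed

\section{Proof of Lemma~\ref{lem:penalty}}\label{app:penalty}

Let $w=q_t-\opt$.
By $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, Cauchy--Schwarz, and $\alpha\sqrt{|A|}\le1$,
\[
\phi_H(\opt)-\phi_H(q_t)\le\sum_{(s,a)\in X}\Bigg(\sqrt{|w(s,a)|}+\alpha\sqrt{\sum_{b\ne a}|w(s,b)|}\Bigg)\le2\sqrt{|S||A|\,\|w\|_1}.
\]
We have $\|w\|_1\le2L$ trivially, and $\|w\|_1\le2L\sum_{i\in X_\pi}(q_t(i)+\opt(i))$ by Lemma~\ref{lem:identity}. \qed

\section{Proof of Lemma~\ref{lem:stability}}\label{app:stability}

\subsection{The standard bound}

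Call $g\in\mathbb R^X$ \emph{admissible} if $\inner{q_t-q,g}=\inner{q_t-q,\hatl_t}$ for all $q\in\Omega$, and $g(j)\ge-\frac14\sqrt{t/q_t(j)}$ for all $j$.
Every admissible $g$ satisfies
\begin{equation}\label{eq:standard}
\Stab_t\le\frac4{\sqrt t}\sum_{j\in X}q_t(j)^{3/2}g(j)^2.
\end{equation}
Indeed, fix $q\in\Omega$ and $j$, and write $x=\sqrt{q_t(j)}$ and $z=x-\sqrt{q(j)}$, so that $q_t(j)-q(j)=2xz-z^2$.
Coordinate $j$ contributes to $\inner{q_t-q,g}-d_t(q)$ the amount
\[
2xg(j)z-\Big(g(j)+\frac{\sqrt t}{2x}\Big)z^2\le2xg(j)z-\frac{\sqrt t}{4x}z^2\le\frac{4x^3g(j)^2}{\sqrt t}.
\]
The nonnegative vector $g=\hatl_t$ is admissible.
It gives $\E_t[\Stab_t]\le\frac4{\sqrt t}\sum_j\sqrt{q_t(j)}\le4D/\sqrt t$, which is the second entry of the minimum.

\subsection{Moving the losses of heavy pairs}

Define
\[
c=\frac{4L^2}t,\qquad m(j)=\sum_{i\in X_\pi}q_t(i)|v_i(j)|,\qquad K=\{j\in X:q_t(j)\ge m(j)+c\}.
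\]
The set $K$ of heavy pairs is determined before episode $t$.
Let
\[
h(i)=\sum_{j\in K}v_i(j)\hatl_t(j)\quad\text{for }i\in X_\pi,\qquad h(i)=0\quad\text{for }i\notin X_\pi,
\]
and set $g(j)=h(j)+\hatl_t(j)\,\mathbb I\{j\notin K\}$.
Lemma~\ref{lem:identity} gives $\sum_{j\in K}(q_t(j)-q(j))\hatl_t(j)=\inner{q_t-q,h}$, so $\inner{q_t-q,g}=\inner{q_t-q,\hatl_t}$ for all $q\in\Omega$.

For $i\in X_\pi$ and $j\in K$ we have $q_t(j)\ge|v_i(j)|\,(q_t(i)+c)$, because $|v_i(j)|\le1$.
Only $L$ pairs are visited, and $\hatl_t(j)\le1/q_t(j)$ on each.
Therefore
\[
|h(i)|\le\frac L{q_t(i)+c}\le\min\Bigg\{\frac L{q_t(i)},\ \frac14\sqrt{\frac t{q_t(i)}}\Bigg\},
\]
where the last step uses $q_t(i)+c\ge2\sqrt{c\,q_t(i)}$.
The second of these bounds shows that $g$ is admissible.
The first, together with $\E_t|h(i)|\le\|v_i\|_1\le2L$, gives $\E_t[h(i)^2]\le2L^2/q_t(i)$.
Now Eq.~\eqref{eq:standard} and $(x+y)^2\le2x^2+2y^2$ yield
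\[
\E_t[\Stab_t]\le\frac8{\sqrt t}\Bigg(2L^2\sum_{i\in X_\pi}\sqrt{q_t(i)}+\sum_{j\notin K}\sqrt{q_t(j)}\Bigg).
\]
Finally, $\sum_jm(j)\le2L\sum_{i\in X_\pi}q_t(i)$, so the definition of $K$ and Cauchy--Schwarz give
\begin{equation}\label{eq:light}
\sum_{j\notin K}\sqrt{q_t(j)}\le\sum_{j\in X}\Big(\sqrt{m(j)}+\sqrt c\Big)\le D\sqrt{2\sum_{i\in X_\pi}q_t(i)}+\frac{2L|S||A|}{\sqrt t}.
\end{equation}
Since $8\sqrt2\le12$, this proves the first entry of the minimum. \qed

\section{A sharper bound for $\alpha=0$}\label{app:zero}

This remark is not needed for Theorem~\ref{thm:main}.
Let $\alpha=0$.
In Appendix~\ref{app:penalty} and in Eq.~\eqref{eq:light}, bound the term of each $i\in X_\pi$ by $\sqrt{q_t(i)}$, and apply Cauchy--Schwarz only to the other pairs, of which there are at most $|S|$.
The two estimates become
\begin{align*}
\phi_H(\opt)-\phi_H(q_t)&\le\sum_{i\in X_\pi}\sqrt{q_t(i)}+\sqrt{|S|\,\|q_t-\opt\|_1},\\
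\sum_{j\notin K}\sqrt{q_t(j)}&\le\sum_{i\in X_\pi}\sqrt{q_t(i)}+\sqrt{2L|S|\sum_{i\in X_\pi}q_t(i)}+\frac{2L|S|}{\sqrt t}.
\end{align*}
Theorem~\ref{thm:main} then holds with $25L^2$ and $15\sqrt{L|S|}$ in place of $16L^2$ and $15D$.
The first term of $U$ in Corollary~\ref{cor:sto} becomes $L|S|\iota/\Delta_{\min}$, as in~\citep{jhl}, now for every $\beta\ge0$.

\end{document}
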